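# Sharp Degree Stability and the End-Game of Parallel Greedy Matching in Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the parallel greedy matching process, all unmatched vertices simultaneously pick a random unmatched neighbour, and two vertices that pick each other are matched. Vishvajeet N and Sridhara studied it on $\mathbb G(n,p)$ with $d=np=c\log^{1+\epsilon}n$ and $c$ large. They showed that all residual degrees stay above $\beta d$ for $\alpha d$ rounds, for some small constants $\alpha,\beta>0$.

We find the exact trade-off between $\alpha$ and $\beta$ whenever $(\log n)/d$ tends to a limit $\kappa<1$. Degree stability lasts for $(1-\kappa-o(1))d$ rounds, and for $\kappa=0$ the boundary is $\alpha+\beta=1$. We also follow the process to its end. For every $d\ge1$ it stops after $d+O(\log n+p\sqrt n)$ rounds, where the error is bounded in probability. If moreover $p\to0$, it leaves $\Theta(1/p)$ vertices unmatched with high probability.

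The proofs use a damped version of the process whose residual graph, given all matchings made so far, lies between two binomial random graphs of almost equal density.

## 1 Introduction

Greedy algorithms are the simplest way to build a large matching, and their sequential versions are well understood on random graphs. Parallel versions are harder to analyse. Many vertices disappear at once, and the survival of a vertex carries information about the edges around it.

We study the following parallel process. In each round, each unmatched vertex selects one of its unmatched neighbours uniformly at random, and every mutually selected edge joins the matching. The input is $G\sim\mathbb G(n,p)$, and we write $d=np$.

Say that *$\beta$-stability holds for $T$ rounds* if, throughout these rounds, every unmatched vertex has at least $\beta d$ unmatched neighbours. The main theorem of Vishvajeet N and Sridhara [1] concerns $d=c\log^{1+\epsilon}n$, with $\epsilon>0$ fixed and $c$ a large constant. It gives small constants $\alpha,\beta>0$ such that $\beta$-stability holds for $\alpha d$ rounds with high probability. That paper asks how long isolated vertices can be avoided, what happens at other densities, and how the process behaves after a constant fraction of the vertices is matched. We prove the sharp form of its theorem and address all three questions.

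> **Result (Informal).** Let $d\ge1$ and let $\omega\to\infty$ arbitrarily slowly. The following hold with high probability.
>
> 1. **Stability** (Theorem 3). Suppose $(\log n)/d\to\kappa\in[0,1)$, and fix $\alpha\in(0,1)$. The smallest degree seen in the first $\alpha d$ rounds is $(\beta^*+o(1))d$. Here $\beta^*=0$ if $\alpha\ge1-\kappa$. Otherwise $\beta^*$ is the root in $(0,1-\alpha]$ of
> $$1-\alpha-\beta-\beta\log\frac{1-\alpha}{\beta}=\kappa .$$
> 2. **Trajectory** (Theorem 1). For all $t$, the number of vertices unmatched after $t$ rounds is $\big(\lambda\pm\omega(1+p\sqrt n)\big)/p$, where $\lambda+\log\lambda=d+\log d-t$.
> 3. **Isolation** (Theorem 4). If $p\to0$ and $d\ge(1+\epsilon)\log n$ for a fixed $\epsilon>0$, the first isolated vertex appears in round $d+\log d-(1+o(1))\log(1/p)\pm\omega p\sqrt n$.
> 4. **End-game** (Theorem 5). The process stops after $d+O(\log n)\pm\omega p\sqrt n$ rounds. If $p\to0$, it leaves $\Theta(1/p)$ vertices unmatched.

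The regime of [1] has $\kappa=0$. There, stability holds whenever $\alpha+\beta<1$ and fails whenever $\alpha+\beta>1$. The restriction $\kappa<1$ is necessary, since for $d\le(1+o(1))\log n$ the input graph already has minimum degree $o(d)$.

### 1.1 Proof Overview

**The law of the residual graph.** The analysis in [1] fixes $G$ and follows each degree with martingales. We condition only on the edges matched so far, and ask how this changes the probability that two surviving vertices are adjacent. If all degrees are at least $k$, adding one edge between survivors changes the probability of a round's outcome by a factor $1+O(k^{-2})$. Degrees fall by about one per round, so the product of these factors over the whole history is still close to $1$.

**Damping.** This estimate needs a lower bound on the degrees, which is what we want to prove. We avoid the circularity by letting vertices of very low degree sometimes abstain. For this *damped* process the estimate holds on every graph. Its residual graph is therefore sandwiched between two binomial random graphs until the average degree is nearly constant.

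**The speed of the process.** Let $D$ be $p$ times the number of survivors. A closer look at the same likelihood ratio shows that, for small $p$, the average residual degree is about $D+1$. So $D$ falls by about $1-1/D$ per round, which explains the logarithms in the trajectory.

**Removing the damping.** No vertex is damped until $D$ is close to $\log(1/p)$. After that, the fraction of damped vertices is smaller than any power of $1/D$. A potential function shows that discrepancies between the two processes are amplified by only a power of $D$.

### 1.2 Related Work

A single round of the process is the rendezvous algorithm of Métivier, Saheb and Zemmari [2], which Zemmari [3] analysed on random graphs. Work on the termination of its iteration, and on the expected running time of a variant, is surveyed in [1, Section 1.2]. To our knowledge, [1] is the only earlier analysis of the residual degrees. Our proofs do not use its results.

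For constant $d$, Dyer, Frieze and Pittel [4] showed that the sequential greedy process, which picks a uniformly random edge at each step, leaves about $n/(d+1)$ vertices unmatched. Theorem 5 gives the same order for the parallel process. Bennett and Dudek [5] treat the sequential process on regular graphs of degree $\gg\log n$. Keevash [6] determines its leave in a class of nearly regular hypergraphs. Khoury, Purohit, Schild and Wang [7] show that a different parallel rule, Luby's algorithm, keeps regular bipartite graphs nearly regular.

Several of our tools are borrowed. The recurrence in Section 5.1 is that of the matching polynomial of Heilmann and Lieb [8], and we bound its ratios by the induction familiar from the Lovász Local Lemma. Sandwiching between binomial random graphs goes back to Kim and Vu [9]. The concentration step in Lemma 6.3 is a simple case of Chatterjee's use of Stein's method [10].

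### 1.3 Organization

Sections 2 and 3 define the processes and the notation. Section 4 bounds the running time on arbitrary graphs. Sections 5 and 6 analyse the damped process, and Section 7 compares it with the original. Section 8 proves the stability theorems, and Section 9 treats the end-game. Concentration inequalities are collected in the Appendix.

## 2 The Greedy Process and a Damped Variant

**The greedy process.** Start with $U_0=V(G)$. Let $G_t=G[U_t]$, with degrees $\deg_t(v)$, minimum degree $\delta_t$ and maximum degree $\Delta_t$. In round $t+1$, each non-isolated vertex of $G_t$ independently proposes to a uniformly random neighbour in $G_t$. An edge is *matched* if its ends propose to each other. Deleting the ends of the matched edges gives $U_{t+1}$. We write $T_{\rm end}$ for the first $t$ at which $G_t$ has no edges.

**The damped process.** This process has unmatched sets $\tilde U_t$, residual graphs $\tilde G_t=G[\tilde U_t]$ and degrees $d_t(v)$. Put
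$$N_t=|\tilde U_t|,\qquad D_t=pN_t,\qquad k_t=D_t^{0.9},\qquad x_t(v)=\frac1{\max\{d_t(v),k_t\}} .$$
In round $t+1$, each $v\in\tilde U_t$ independently makes at most one proposal. Each of its neighbours in $\tilde G_t$ receives it with probability $x_t(v)$. Matching and deletion are as before. Note that $D_0=d$.

## 3 Notation and Preliminaries

Throughout, $1/n\le p\le1$, logarithms are natural, and $L=\log(1/p)$. Thus $N_t=D_te^L$. An event holds *w.h.p.* if its probability tends to $1$. The function $\omega=\omega(n)$ tends to infinity. Our theorems become stronger when $\omega$ decreases, so we may assume that it grows as slowly as we wish.

Let $K_0$ be a sufficiently large absolute constant, and set
$$K=\max\{K_0,\ p\sqrt\omega\}.$$
Then $K/p\to\infty$ and $\max\{K,L\}\to\infty$. In Sections 3–7, the constants $c,C,C'$ and those hidden in $O(\cdot)$ do not depend on $K_0$.

We use the functions
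$$f(y)=y+\log y,\qquad h(a)=a\log a-a+1 .$$
For $y\in[0,1]$, let $a_-(y)\in[0,1]$ and $a_+(y)\in[1,e]$ be the solutions of $h(a)=y$.

**Two filtrations.** Let $\mathcal M_t$ be generated by the matchings that the damped process makes in rounds $1,\dots,t$. Let $\mathcal H_t$ be generated by $G$ and all proposals in these rounds.

**The stopping time.** Put $\Gamma_t=\sum_{s<t}D_s^{-2}$. We run the damped process until the first time $\sigma$ at which one of the following fails:

- **(S1)** $D_t\ge K$;
- **(S2)** $t=0$ or $D_{t-1}-D_t\le D_{t-1}^{0.1}$;
- **(S3)** $|\Gamma_t-(1/D_t-1/d)|\le D_t^{-1.2}$.

This is a stopping time for $(\mathcal M_t)$. For $t<\sigma$ we have $\Gamma_t\le2/D_t$. Apply this at the last $t<\sigma$ with $D_t\in[y,2y)$: it shows that there are at most $8y+1$ such times. Summing over dyadic ranges gives, for fixed $\gamma>0$ and all $y\ge2$,
$$\sigma=O(d),\qquad\sum_{t<\sigma,\ D_t\ge y}D_t^{-1-\gamma}=O(y^{-\gamma}),\qquad\sum_{t<\sigma,\ D_t\le y}D_t^{-1}=O(\log y).\tag{1}$$

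We use (1) for union bounds over time in two ways.

- Events of conditional probability $O(N_t^{-1}D_t^{-2})$ w.h.p. occur at no time $t<\sigma$, since the total is $O(p/K^2)$.
- Events of conditional probability $O(D_t^{-2})$ w.h.p. occur at no time $t<\sigma$ with $D_t\ge y$, provided that $y\to\infty$.

The next lemma applies to a round of either process. It also applies to a coupled round of both, as long as distinct vertices use independent randomness.

**Lemma 3.1 (Counting matched edges).** *Fix one of the processes. For each edge $e$ in some set, let $B_e$ be an event that is determined by the choices of the ends of $e$ and implies that $e$ is matched in that process. Any collection of these events occurs with probability at most the product of their probabilities. If $Y$ counts those that occur and $\mu=\mathbb EY$, then*
$$\operatorname{Var}Y\le\mu,\qquad\Pr(Y>0)\ge\frac{\mu}{1+\mu},\qquad\mathbb E\,2^Y\le e^\mu,\qquad\Pr(Y\ge2\mu+z)\le2^{-z}.$$

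*Proof.* The events of disjoint edges are independent, and those of two intersecting edges are mutually exclusive. This gives the product bound. Hence $\mathbb EY^2\le\mu+\mu^2$ and $\mathbb E2^Y\le\prod_e(1+\Pr(B_e))\le e^\mu$. The other claims follow from the Cauchy–Schwarz and Markov inequalities. ∎

## 4 Warmup: The Process Stops Within $O(\Delta+\log n)$ Rounds

We begin with a bound for arbitrary graphs, which will handle the last rounds in Section 9.

**Proposition 4.1.** *On any graph with at most $n$ vertices and maximum degree $\Delta$, the greedy process satisfies $\Pr(T_{\rm end}>t)\le n2^\Delta e^{-t/12}$ for every integer $t\ge0$.*

*Proof.* Let $\Psi_t=\sum_{v\in U_t}(2^{\deg_t(v)}-1)$. Then $\Psi_0\le n2^\Delta$, and $\Psi_t\ge1$ while an edge remains. It suffices to show that each round reduces $\Psi_t$ by at least $\Psi_t/12$ in expectation.

Fix $G_t$ and discard its isolated vertices. Define
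$$b(v,w)=\sum_{u:\ u\sim v,\ u\sim w}\frac1{\deg u}.$$
This function is symmetric, and $\sum_wb(v,w)=\deg v$. The expected number of neighbours of $v$ that get matched is $\sum_wb(v,w)/\deg w$, which is at least
$$\mu_v:=\frac1{\deg v}\sum_{w:\ \deg w\le\deg v}b(v,w)\in[0,1].$$
So the expected number of matched edges containing a neighbour of $v$ is at least $\mu_v/2$. By Lemma 3.1, there is such an edge with probability at least $\mu_v/3$. In that case the term of $v$ drops by at least $2^{\deg v-1}$.

The function $2^i/i$ is nondecreasing on the positive integers. By the symmetry of $b$, the expected drop is therefore at least
$$\frac16\sum_{v,w:\ \deg w\le\deg v}b(v,w)\frac{2^{\deg v}}{\deg v}\ \ge\ \frac1{12}\sum_{v,w}b(v,w)\frac{2^{\deg v}}{\deg v}\ \ge\ \frac{\Psi_t}{12}.\qquad∎$$

## 5 The Damped Residual Graph is Nearly Binomial

### 5.1 One Edge has Little Influence on a Round

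Let $H$ be a graph and let $k\ge4$. Call weights $(x_v)$ *admissible* if $0\le x_v\le1/k$ and $x_v\deg_H(v)\le1$ for all $v$. Let each $v$ independently make at most one proposal, going to each neighbour with probability $x_v$. Write $Z(H,x)$ for the probability that no edge of $H$ is matched.

**Lemma 5.1 (Adding an edge).** *Let $u,v$ be non-adjacent in $H$. Let $x$ be admissible for $H$ and let $x'$ be admissible for $H+uv$. Suppose that $x'\le x$, with equality outside $\{u,v\}$. Put $S_u=\sum_{w\sim_Hu}x_w$, and define $S_v$ likewise. Then $Z(H,x)>0$ and*
$$\frac{Z(H+uv,x')}{Z(H,x)}=\big(1+\theta_1(x_u-x'_u)S_u\big)\big(1+\theta_2(x_v-x'_v)S_v\big)\big(1-\theta_3x'_ux'_v\big)\tag{2}$$
*for some $\theta_1,\theta_2,\theta_3\in[1,(1-2/k)^{-2}]$.*

*Proof.* Fix admissible weights and a vertex $z$. Split the event that no edge of $H-z$ is matched according to the partner of $z$, if any. This gives
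$$Z(H)=Z(H-z)-x_z\sum_{w\sim z}x_wZ(H-z-w).\tag{3}$$
We claim that $Z(H)>0$ and $1-2/k\le Z(H)/Z(H-z)\le1$. Indeed, by induction on the number of vertices, $Z(H-z-w)\le2Z(H-z)$. Since $x_z\sum_{w\sim z}x_w\le1/k$, the claim follows from (3). So deleting two vertices multiplies $Z$ by a factor in $[1,(1-2/k)^{-2}]$.

Now lower $x_u$ to $x'_u$. By (3), this increases $Z$ by $(x_u-x_u')\sum_{w\sim u}x_wZ(H-u-w)$, which gives the first factor in (2). Lowering $x_v$ gives the second. Finally, adding the edge $uv$ decreases $Z$ by $x'_ux'_vZ(H-u-v)$, which gives the third. ∎

### 5.2 The Sandwich

For distinct $u,v\in\tilde U_t$, let $q_{uv}$ be the probability that $uv\in E(G)$, given $\mathcal M_t$ and the status in $G$ of all other pairs.

**Lemma 5.2 (Sandwich).** *Condition on $\mathcal M_t$, with $t<\sigma$. For a suitable constant $C$, put*
$$p^-=p(1-CD_t^{-0.8}),\qquad p^+=\min\{1,\ p(1+CD_t^{-0.8})\}.$$
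*Then $p^-\le q_{uv}\le p^+$ for all distinct $u,v\in\tilde U_t$. Consequently, $\tilde G_t$ can be coupled with independent uniform labels in $[0,1]$ on the pairs of $\tilde U_t$ so that*
$$G^-\subseteq\tilde G_t\subseteq G^+,$$
*where $G^\pm$ consists of the pairs with label at most $p^\pm$.*

*Proof.* Let $m_s$ be the matching made in round $s+1$. The sequence $m_0,\dots,m_{t-1}$ determines $\tilde U_s$ and $k_s$ for $s\le t$. On a graph $G$ containing these matchings, the sequence has probability
$$\prod_{s<t}\Big[Z\big(G[\tilde U_{s+1}],x_s\big)\prod_{wz\in m_s}x_s(w)x_s(z)\Big].$$
This is because the pairs of $m_s$ must propose to each other, and no edge among the other vertices may be matched.

Let $R$ be the factor by which this probability changes when the edge $uv$ is added to $G-uv$. Only the weights of $u$ and $v$ change, and these vertices lie in no $m_s$. So $R$ is a product of $t$ ratios of the form (2).

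In the ratio at time $s$ we have $0\le x_u-x_u'\le x_u/k_s$ and $x_uS_u\le1/k_s$, and likewise for $v$. That ratio is therefore $1+O(k_s^{-2})=1+O(D_s^{-1.8})$. By (1), $R=1+O(D_t^{-0.8})$. Bayes' rule gives
$$q_{uv}=\frac{pR}{1+p(R-1)},\tag{4}$$
which proves the first claim.

For the coupling, reveal the pairs of $\tilde U_t$ one at a time. Include a pair if its label is at most its conditional probability given the earlier pairs. That probability is an average of values of $q_{uv}$, so it lies in $[p^-,p^+]$. ∎

Each degree in $G^\pm$ is binomial with mean $D_t+O(D_t^{0.2})$.

### 5.3 The Residual Graph is Nearly Regular

Call $v\in\tilde U_t$ *typical* at time $t$ if $|d_t(v)-D_t|\le D_t^{0.6}$. A typical vertex has $x_t(v)=1/d_t(v)$. Let
$$W_t=\sum_{v\text{ atypical}}\big(D_t+d_t(v)\big).$$
For $S,S'\subseteq\tilde U_t$, let $e(S,S')$ count the adjacent pairs in $S\times S'$. For a suitable constant $C$, let $\mathcal R_t$ be the event that both of the following hold:

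- **(R1)** $W_t\le N_t\exp(-D_t^{0.1})$;
- **(R2)** $\big|e(S,S')-p|S||S'|\big|\le CN_t\sqrt{D_t}$ for all $S,S'\subseteq\tilde U_t$.

When $t$ is fixed, we write $N=N_t$ and $D=D_t$.

**Lemma 5.3 (Regularity).** *On $\{t<\sigma\}$ we have $\mathbb E[W_t\mid\mathcal M_t]\le N\exp(-D^{0.1})$ and $\Pr(\mathcal R_t^c\mid\mathcal M_t)=O(N^{-1}D^{-2})$.*

*Proof.* Use Lemma 5.2, and write $\deg^\pm$ for degrees in $G^\pm$. Let $Y_v=D+\deg^+v$ if $\deg^-v<D-D^{0.6}$ or $\deg^+v>D+D^{0.6}$, and let $Y_v=0$ otherwise. Then $W_t\le\sum_vY_v$. The Chernoff and Cauchy–Schwarz inequalities give
$$\mathbb EY_v^2\le O(D^2)\exp(-cD^{0.2})\le\exp(-4D^{0.1}).$$
So $\sum_vY_v$ has mean at most $N\exp(-2D^{0.1})$. By Lemma A.3, its variance is at most $2N\exp(-4D^{0.1})$. Chebyshev's inequality now handles (R1).

In $G^\pm$, the count $e(S,S')$ is a sum of independent variables in $[0,2]$, with mean $p|S||S'|+O(ND^{0.2})=O(ND)$. For large $C$, it deviates from its mean by $CN\sqrt D/2$ with probability at most $e^{-3N}$. There are $4^N$ pairs of sets, so (R2) fails with probability $O(e^{-N})$. This is $O(N^{-1}D^{-2})$, since $D\le N$. ∎

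## 6 Controlling the Number of Unmatched Vertices

### 6.1 The Loss in One Round

Let $J_t=D_t-D_{t+1}$, and let $\bar d_t$ be the average degree of $\tilde G_t$.

**Lemma 6.1 (One-round drift).** *Condition on $\mathcal H_t$, and suppose that $t<\sigma$ and $\mathcal R_t$ holds. Then*
$$\mathbb EJ_t=\frac{D}{\bar d_t}+O(D^{-1.3})=1+O(D^{-1/2}),\qquad\operatorname{Var}J_t=O(p),\qquad\Pr(J_t>D^{0.1})=O(N^{-3}).$$

*Proof.* Drop the index $t$. By (R2), $\bar d=D+O(\sqrt D)$. Put $\xi_v=x(v)-1/\bar d$. Always $|\xi_v|\le1$, and for typical $v$,
$$\xi_v=\frac{\bar d-d(v)}{\bar d^{\,2}}+O(D^{-1.8})=O(D^{-1.4}).$$
Summing over ordered adjacent pairs, the expected number of vertices matched in the round is
$$\sum_{u\sim v}x(u)x(v)=\sum_{u\sim v}\xi_u\xi_v+\frac2{\bar d}\sum_vx(v)d(v)-\frac N{\bar d}=\frac N{\bar d}+\sum_{\substack{u\sim v\\ \text{both typical}}}\xi_u\xi_v+O(W).$$

Write the positive and negative parts of $\xi$ as integrals of indicators of their level sets, and apply (R2). The last sum becomes
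$$p\Big(\sum_{v\text{ typical}}\xi_v\Big)^2+O\big(N\sqrt D\cdot D^{-2.8}\big).$$
Since $\sum_v(\bar d-d(v))=0$, (R1) gives $\sum_{v\text{ typical}}\xi_v=O(ND^{-1.8})$. Hence the expected number of matched vertices is $N/\bar d+O(ND^{-2.3})$. Multiplying by $p$ gives the first claim.

We have $J=2pY$, where $Y$ counts the matched edges and $\mathbb EY\le1/p$. Lemma 3.1 gives $\operatorname{Var}J\le4p$ and
$$\Pr(J>D^{0.1})\le2^{-D^{0.1}/(4p)}\le2^{-N^{0.1}/4}.\qquad∎$$

Define the martingale differences
$$X_t=\big(J_t-\mathbb E[J_t\mid\mathcal H_t]\big)\,\mathbf 1\{t<\sigma,\ \mathcal R_t\}.$$
Their conditional variances are $O(p)$.

**Lemma 6.2 (Only (S1) stops the process).** *W.h.p., $\mathcal R_t$ holds for all $t<\sigma$, and (S2) and (S3) hold for all $t\le\sigma$. In particular, $D_\sigma<K$.*

*Proof.* Lemmas 5.3 and 6.1 and a union bound give the claims about $\mathcal R_t$ and (S2). Assume that these hold. For $1\le t\le\sigma$, Lemma 6.1 and (1) give
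$$\frac1{D_t}-\frac1d=\sum_{s<t}\Big(\frac{J_s}{D_s^2}+O(D_s^{-2.8})\Big)=\Gamma_t+\sum_{s<t}\frac{X_s}{D_s^2}+O(D_t^{-1.5}).$$

For $y\in\{K,2K,4K,\dots\}$, the martingale $\sum_{s<t}X_sD_s^{-2}\mathbf 1\{D_s\ge y\}$ has variance $O(py^{-3})$. By Doob's inequality, its absolute value ever exceeds $y^{-1.3}$ with probability $O(py^{-0.4})$. These probabilities sum to $O(pK^{-0.4})=O((p/K)^{0.4})=o(1)$.

Given $t$, choose $y$ with $y\le D_{t-1}<2y$. The left side of (S3) is then $O(D_t^{-1.3})$. This proves (S3), because $D_t\ge K/2$. ∎

### 6.2 The Average Degree has a Small Bias

Lemma 5.2 is too coarse to estimate $D/\bar d_t$ with a summable error. We therefore compute the leading term of the ratio $R$.

**Lemma 6.3 (Average degree).** *Let $\eta_t=\bar d_t/D_t-1-\Gamma_t$. Then $\mathbb E\sum_{t<\sigma}|\eta_t|=O(1+p\sqrt n)$.*

*Proof.* Condition on $\mathcal M_t$, with $t<\sigma$. Call $v\in\tilde U_t$ *smooth* if, for every $s\le t$, the vertex $v$ and all its neighbours in $\tilde G_s$ are typical at time $s$. The number $B_t$ of non-smooth vertices is at most $\sum_{s\le t}W_s$.

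*Edge probabilities.* Let $u,v$ be smooth, and consider the ratio (2) at a time $s<t$. Each of $x_u-x_u'$, $x_v-x_v'$ and $x_u'x_v'$ equals $D_s^{-2}(1+O(D_s^{-0.4}))$.

By typicality at time $s+1$ and (S2), the sum $S_u$ has $D_s+O(D_s^{0.6})$ terms. Each term is $D_s^{-1}(1+O(D_s^{-0.4}))$, so $S_u=1+O(D_s^{-0.4})$. The same holds for $S_v$. Also $\theta_i=1+O(D_s^{-0.9})$.

The ratio is therefore $1+D_s^{-2}+O(D_s^{-2.4})$. By (1), $R=1+\Gamma_t+O(D^{-1.4})$, and (4) gives
$$q_{uv}=p\big(1+\Gamma_t+O(D^{-1.4}+p/D)\big).$$
For all other pairs, Lemma 5.2 gives $q_{uv}=p(1+\Gamma_t+O(D^{-0.8}))$.

Let $Q$ be the sum of $q_{uv}$ over unordered pairs, and put $m=(1+\Gamma_t)ND/2$. Using $1/N=p/D$, we obtain
$$|Q-m|=O(ND)\cdot\big(D^{-1.4}+p/D+pD^{-1.8}B_t\big).\tag{5}$$

*Concentration.* Let $\mathbf 1_{uv}$ indicate the edge $uv$, and let $Y=\sum\mathbf 1_{uv}$ be the number of edges of $\tilde G_t$. Let $\varphi(z)$ be $(z-m)/\sqrt m$, truncated to $[-1,1]$. The variable $Y-\mathbf 1_{uv}$ is determined by the other pairs, so
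$$\mathbb E\big[(\mathbf 1_{uv}-q_{uv})\varphi(Y)\big]=\mathbb E\big[(\mathbf 1_{uv}-q_{uv})\big(\varphi(Y)-\varphi(Y-\mathbf 1_{uv})\big)\big]\le\frac{\mathbb E\mathbf 1_{uv}}{\sqrt m}.$$
Summing over pairs gives $\mathbb E[(Y-Q)\varphi(Y)]\le\mathbb EY/\sqrt m\le2\sqrt m$. Since $|z-m|\le\sqrt m+(z-m)\varphi(z)$, it follows that
$$\mathbb E|Y-m|\le3\sqrt m+\mathbb E|Q-m|.$$

*Summing over time.* We have $\eta_t=2(Y-m)/(ND)$. Together with (5), this gives
$$\mathbb E\big[|\eta_t|\ \big|\ \mathcal M_t\big]=O\Big(\frac{\sqrt p}{D_t}+D_t^{-1.4}+pD_t^{-1.8}\,\mathbb E[B_t\mid\mathcal M_t]\Big).$$
Sum over $t<\sigma$, take expectations and use (1). The first term contributes $O(\sqrt p\log(2d))=O(\sqrt{pd})=O(p\sqrt n)$. The second contributes $O(1)$. The third contributes at most $O(p)\,\mathbb E\sum_{s<\sigma}W_s$. By Lemma 5.3, this is $O\big(\mathbb E\sum_{s<\sigma}D_s\exp(-D_s^{0.1})\big)=O(1)$. ∎

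### 6.3 The Trajectory of the Damped Process

**Proposition 6.4.** *W.h.p., for all $t\le\sigma$,*
$$|f(d)-f(D_t)-t|\le\sqrt\omega\,(1+p\sqrt n).$$

*Proof.* Work on the event of Lemma 6.2, and let $s<\sigma$. Lemma 6.1 and (S3) give
$$\mathbb E[J_s\mid\mathcal H_s]=1-\frac1{D_s}+O\Big(\frac1d+D_s^{-1.2}+|\eta_s|\Big).$$
By (S2), $f(D_s)-f(D_{s+1})=(1+1/D_s)J_s+O(D_s^{-1.8})$. Therefore
$$f(D_s)-f(D_{s+1})=1+\Big(1+\frac1{D_s}\Big)X_s+O\Big(\frac1d+D_s^{-1.2}+|\eta_s|\Big).$$
By (1) and Lemma 6.3, the error terms have expected total $O(1+p\sqrt n)$. The martingale $\sum_s(1+1/D_s)X_s$ has variance $O(pd)=O(p^2n)$. Markov's and Doob's inequalities finish the proof. ∎

## 7 Removing the Damping

Run both processes on the same graph $G$. In each round, couple the two proposals of each $v\in U_t\cap\tilde U_t$ maximally, independently for different vertices. Thus, for each neighbour $w\in U_t\cap\tilde U_t$, the vertex $v$ proposes to $w$ in both processes with probability $\min\{x_t(v),1/\deg_t(v)\}$. After time $\sigma$, the greedy process continues alone.

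### 7.1 The Processes Agree Until $D_t$ is Close to $L$

Let $t_1$ be the first time at which $t=\sigma$ or $D_t<L+L^{0.92}$.

**Lemma 7.1 (Exact agreement).** *W.h.p., $G_t=\tilde G_t$ for all $t\le t_1$, and $\delta_t\ge k_t$ for all $t<t_1$.*

*Proof.* Let $t<t_1$. Considering $D\ge2L$ and $D<2L$ separately shows that $D-L\ge D^{0.92}/2$. By Lemma 5.2 and the Chernoff bound, the probability given $\mathcal M_t$ that some $v$ has $d_t(v)<k_t$ is at most
$$De^L\exp\big(-D+O(D^{0.9}\log D)\big)\le D^{-2}.$$
Since $D\ge\max\{K,L\}\to\infty$, w.h.p. this happens at no time $t<t_1$. By induction, the two processes then make identical proposals in the first $t_1$ rounds. ∎

### 7.2 Later Discrepancies Stay Rare

**Lemma 7.2 (Approximate agreement).** *W.h.p., for every $t<\sigma$ there are disjoint vertex sets $A_t,I_t$ such that:*

1. *$A_t\subseteq U_t\cap\tilde U_t$ and $U_t\cup\tilde U_t\subseteq A_t\cup I_t$;*
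2. *all degrees of $G[A_t]$ lie in $[D_t/4,\,2D_t]$;*
3. *$\Phi_t:=e_G(A_t,I_t)+D_t|I_t|/4\le N_tD_t^{-10}$, where $e_G$ counts the edges of $G$ between two sets.*

*Proof.* Call the vertices of $A$ *clean* and those of $I$ *tainted*. Initially all vertices are clean, and a tainted vertex stays tainted. At each time $t<\sigma$, do the following.

- **(a)** Taint every clean vertex that is atypical at time $t$.
- **(b)** While some clean vertex has fewer than $D_t/4$ clean neighbours, taint it. Call the resulting sets $A_t$ and $I_t$.
- **(c)** Play round $t+1$. An edge inside $A_t$ is *bad* if it is matched in exactly one process. An edge between $A_t$ and $I_t$ is *bad* if it is matched in at least one. Taint the clean ends of the bad edges. Discard the ends of the edges inside $A_t$ that are matched in both processes.

Properties 1 and 2 hold by construction. It remains to track $\Phi$, and we may assume that (R1) holds for all $t<\sigma$.

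Step (a) raises $\Phi$ by at most $W_t$. A vertex tainted in step (b) is typical, so it has at least $D/2$ tainted neighbours. Tainting it changes $\Phi$ by at most $D/4-D/2+D/4=0$. Discarding vertices and decreasing $D$ cannot raise $\Phi$.

Consider step (c). For $v\in A_t$, let $b_v$ be its number of tainted neighbours. Its weights $x_v=1/d_t(v)$ and $y_v=1/\deg_t(v)$ are at most $4/D$. Its two degrees differ by at most $b_v$, so $|x_v-y_v|\le16b_v/D^2$. An edge $uv$ inside $A_t$ is bad with probability
$$x_ux_v+y_uy_v-2\min\{x_u,y_u\}\min\{x_v,y_v\}\le\frac4D\big(|x_u-y_u|+|x_v-y_v|\big).$$
In each process, a tainted vertex is matched to a clean one with probability at most $4/D$. So the expected number of bad edges is at most
$$\frac{128\,e_G(A_t,I_t)}{D^2}+\frac{8|I_t|}D\le\frac{128\,\Phi_t}{D^2}.$$

Apply Lemma 3.1 separately to the bad edges matched in each process, with $z=\sqrt N$. W.h.p., at every time $t<\sigma$ there are at most $256\Phi_t/D^2+2\sqrt N$ bad edges. There are none if $\Phi_t=0$. Each bad edge raises $\Phi$ by at most $2(2D+D/4)$. Thus $\Phi_0\le W_0$, and for $t+1<\sigma$,
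$$\Phi_{t+1}\le\Big(1+\frac C{D_t}\Big)\Phi_t+9D_t\sqrt{N_t}\;\mathbf 1\{\Phi_t>0\}+W_{t+1}.\tag{6}$$

If $\Phi_t>0$, then $W_s\ge1$ for some $s\le t$, so $N_s\exp(-D_s^{0.1})\ge1$. The function $y\exp(-y^{0.1})$ decreases for $y\ge K_0$, so also $N_t\exp(-D_t^{0.1})\ge1$. The middle term of (6) is therefore at most $N_t\exp(-D_t^{0.1}/3)$.

By (1), $\prod_{s\le r<t}(1+C/D_r)\le D_s^{C'}$. Unrolling (6) and taking $K_0$ large gives
$$\Phi_t\le\frac2p\sum_{s\le t}D_s^{C'+1}\exp(-D_s^{0.1}/3)\le\frac1p\sum_{s\le t}D_s^{-11}=O(N_tD_t^{-11}).$$
This proves property 3. ∎

## 8 Putting Everything Together: The Sharp Range of $\beta$-Stability

The theorems in this section and the next concern the original greedy process on $G\sim\mathbb G(n,p)$.

### 8.1 The Trajectory and the Extreme Degrees

Let $\lambda(t)>0$ solve $\lambda+\log\lambda=d+\log d-t$. For $0\le t\le d-1$ we have $d-t\le\lambda(t)\le d-t+\log d$.

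**Theorem 1 (Trajectory).** *Let $1/n\le p\le1$ and $\omega\to\infty$. W.h.p., for all $t\ge0$,*
$$\big|\,p|U_t|-\lambda(t)\big|\le\omega\,(1+p\sqrt n).$$

*Proof.* For $t<\sigma$, Lemma 7.2 gives $\big|p|U_t|-D_t\big|\le p|I_t|\le1$. Since $f'\ge1$, Proposition 6.4 gives $|D_t-\lambda(t)|\le\sqrt\omega(1+p\sqrt n)$.

By Lemma 6.2, either $\sigma=0$ and $d<K$, or $D_{\sigma-1}\le2K$. Both $p|U_t|$ and $\lambda(t)$ are nonnegative and nonincreasing. For $t\ge\sigma$, both are therefore at most $2K+1+\sqrt\omega(1+p\sqrt n)$. This suffices, as $K\le K_0+\sqrt\omega$. ∎

**Theorem 2 (Extreme degrees).** *Let $1/n\le p\le1$ and $\omega\to\infty$, and fix $\epsilon>0$. W.h.p., at every time $t$ at which $D:=p|U_t|$ is at least $L+L^{0.92}+\omega$,*
$$|\delta_t-a_-(L/D)\,D|\le\epsilon D\qquad\text{and}\qquad|\Delta_t-a_+(L/D)\,D|\le\epsilon D .$$

*Proof.* By Lemmas 6.2 and 7.1, w.h.p. every such $t$ satisfies $t<t_1$, the event $\mathcal R_t$ holds, and $G_t=\tilde G_t$. It suffices to show that, given $\mathcal M_t$, the probability that $\mathcal R_t$ holds and the conclusion fails for $\tilde G_t$ is $O(D^{-2})$. Put $y=L/D\in[0,1]$, so that $N=De^{yD}$. In this proof, constants may depend on $\epsilon$.

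*No degree is too extreme.* By compactness, $h(a_+(y)+\epsilon)\ge y+c$. Likewise $h(a_-(y)-\epsilon)\ge y+c$ whenever $a_-(y)\ge\epsilon$. Apply the Chernoff bound in $G^\pm$. Some degree lies outside $[(a_-(y)-\epsilon)D,\ (a_+(y)+\epsilon)D]$ with probability at most $2Ne^{-(y+c)D+o(D)}\le e^{-cD/2}$.

*The extremes are attained.* Choose $y_0>0$ so that $|a_\pm(y)-1|\le\epsilon/2$ for $y\le y_0$. For such $y$, any typical vertex gives the two remaining inequalities, and one exists by (R1).

If $y>y_0$, then $p\le e^{-y_0D}$. By Fact A.2 and Stirling's formula, a vertex has degree $i\le3D$ in $G^\pm$ with probability $e^{-Dh(i/D)+o(D)}$. Take $i=\lfloor\min\{a_-(y)+\epsilon,1\}D\rfloor$, for which $h(i/D)\le y-c$. The number of vertices of degree $i$ in $G^+$ has mean at least $e^{cD/2}$. By Lemma A.3, its variance is at most twice its mean. So $\tilde G_t$ has a vertex of degree at most $i$, except with probability $2e^{-cD/2}$.

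For the maximum degree, argue in the same way with $G^-$ and $i=\lceil\max\{a_+(y)-\epsilon,1\}D\rceil$. ∎

We can now prove the sharp form of the main theorem of [1].

**Theorem 3 (Sharp $\beta$-stability).** *Suppose that $(\log n)/d\to\kappa\in[0,1)$, and fix $\alpha\in(0,1)$. Put*
$$\beta^*=\begin{cases}(1-\alpha)\,a_-\!\big(\frac{\kappa}{1-\alpha}\big)&\text{if }\alpha<1-\kappa,\\[2pt]0&\text{otherwise.}\end{cases}$$
*Then w.h.p.*
$$\min_{t\le\alpha d}\delta_t=(\beta^*+o(1))\,d,$$
*and $(\alpha+o(1))n$ vertices are matched in the first $\lfloor\alpha d\rfloor$ rounds. In particular, for fixed $\beta$, w.h.p. $\beta$-stability holds for $\alpha d$ rounds if $\beta<\beta^*$ and fails if $\beta>\beta^*$.*

*Proof.* Take $\omega=\log\log n$. Then $\omega(1+p\sqrt n)=o(d)$, and $L=\log n-\log d=(\kappa+o(1))d$. By Theorem 1, $p|U_t|=d-t+o(d)$ uniformly for $t\le\alpha d$. This gives the number of matched vertices.

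If $\alpha<1-\kappa$, Theorem 2 applies at all these times and gives
$$\delta_t=(d-t)\,a_-\!\Big(\frac{\kappa}{1-t/d}\Big)+o(d).$$
The main term decreases in $t$, and it equals $\beta^*d$ at $t=\alpha d$.

If $\alpha\ge1-\kappa$, apply the first case with $\alpha'<1-\kappa$ and let $\alpha'$ tend to $1-\kappa$. The claim follows because $a_-(1)=0$. ∎

### 8.2 The First Isolated Vertex

Let $\tau$ be the first $t$ at which $G_t$ has an isolated vertex. In the language of [1], this is when the degree-positivity invariant breaks.

**Theorem 4 (Duration of degree-positivity).** *Suppose that $p\to0$ and $d\ge(1+\epsilon)\log n$ for a fixed $\epsilon>0$. Let $\omega\to\infty$. Then w.h.p.*
$$\big|\tau-(d+\log d-L)\big|\le L^{0.95}+\omega p\sqrt n .$$

*Proof.* Assume that $\omega\le L^{0.9}$. Let $t'$ be the first time at which $t=\sigma$ or $D_t\le L+2L^{0.92}$. Since $d\ge(1+\epsilon)L$, Lemma 6.2 shows that w.h.p. $D_{t'}=L+2L^{0.92}-O(L^{0.1})$ and $t'<t_1$. Lemma 7.1 gives $\tau>t'$, and Proposition 6.4 gives
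$$|t'-(d+\log d-L)|\le O(L^{0.92})+\sqrt\omega\,p\sqrt n.$$
Put $j=\lfloor L^{0.93}\rfloor$, $r=\lfloor L^{0.01}\rfloor$ and $m=jr\le L^{0.94}$. It remains to show that w.h.p. $\tau\le t'+m$.

*The graph at time $t'$.* Let $F=G_{t'}=\tilde G_{t'}$. Call a vertex a *candidate* if its degree in $F$ is at most $j$. We claim that w.h.p.:

- **(i)** $F$ has maximum degree at most $3L$;
- **(ii)** there are at least $(L/(ej))^j$ candidates;
- **(iii)** for each candidate $v$, all other vertices within distance $10m$ of $v$ have degree above $L/2$.

Part (i) follows from Theorem 2, since $a_+\le e$. For the other two, apply Lemma 5.2 at the stopping time $t'$.

By Fact A.2, the expected number of vertices of degree $j$ in $G^+$ is at least $e^{-3L^{0.92}}(L/j)^j\ge2(L/(ej))^j$. Lemma A.3 and Chebyshev's inequality give (ii).

If (iii) fails, then $G^+$ has a path of length at most $10m$ whose ends have at most $j$ and at most $L/2$ neighbours in $G^-$ outside the path. The expected number of such paths is at most
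$$\sum_{\ell\le10m}N(2L)^\ell\,e^{-L+o(L)}\,e^{-h(1/2)L+o(L)}=o(1),$$
because $N=e^{L+o(L)}$ and $m\log L=o(L)$.

Now fix $F$ satisfying (i)–(iii) and a candidate $v$. Count time from $t'$, and measure distances in $F$.

*Degrees near $v$ stay large.* Call a time $s\le m$ *safe* if every unmatched $w\ne v$ within distance $2(m-s)+2$ of $v$ has degree at least $L/4$. Time $0$ is safe.

At a safe time $s$, any vertex within distance $2(m-s)+1$ of $v$ is matched in the next round with probability at most $8/L$. So for $w$ within distance $2(m-s)$ of $v$, the expected number of matched edges containing a neighbour of $w$ is at most $24$.

Suppose that $s$ is the first unsafe time, and that $w$ witnesses it. Then at least $L/8$ such edges were matched in the first $s$ rounds. Iterating the bound $\mathbb E2^Y\le e^\mu$ of Lemma 3.1 shows that this has probability at most $e^{24m}2^{-L/8}$. There are $e^{o(L)}$ choices of $(s,w)$. Hence an unsafe time occurs with probability at most $e^{-L/20}$.

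*Isolating $v$.* Consider a safe time at which $v$ is unmatched and has degree $i\le j$. Call a residual edge *relevant* if it contains a neighbour of $v$. The matching probabilities of the relevant edges sum to at most $8j/L$.

Each neighbour of $v$ is matched to a vertex other than $v$ with probability at least $(1-4/L)/(3L)\ge1/(4L)$. So the relevant edges avoiding $v$ have total probability at least $i/(8L)$. By Lemma 3.1:

- with probability at least $1-8j/L$, no relevant edge is matched;
- with probability at least $\frac i{8L}(1-8j/L)$, exactly one is matched, and it avoids $v$.

Split the $m$ rounds into blocks of length $r$, indexed by $i=j,j-1,\dots,1$. Say that block $i$ *succeeds* if at its end $v$ is unmatched with degree at most $i-1$, or if an unsafe time has occurred by then. Suppose the earlier blocks succeeded without an unsafe time, so that $v$ starts block $i$ with degree at most $i$. If the degree is $i$, the block succeeds with probability at least
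$$r\cdot\frac i{8L}\Big(1-\frac{8j}L\Big)^r\ge\frac{ri}{9L}.$$
If the degree is smaller, it succeeds with probability at least $(1-8j/L)^r\ge ri/(9L)$. Therefore $v$ is unmatched and isolated at time $m$ with probability at least
$$j!\Big(\frac r{9L}\Big)^j-e^{-L/20}\ge\Big(\frac m{30L}\Big)^j .$$

*Independence.* Generate the proposals from private random numbers held by the vertices. Whether $v$ is unmatched and isolated at time $m$ depends only on the numbers within distance $2m+1$ of $v$. By (iii), distinct candidates are more than $10m$ apart, so these events are independent. By (ii), their probabilities sum to at least $(r/(30e))^j\to\infty$. So w.h.p. one of them occurs. ∎

## 9 The End-Game

**Theorem 5 (Running time and final matching).** *There are absolute constants $c_1,C_1>0$ such that the following hold w.h.p. whenever $1/n\le p\le1$ and $\omega\to\infty$.*

1. *$|T_{\rm end}-d|\le C_1\log n+\omega p\sqrt n$.*
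2. *If $p\to0$, the number of vertices that are never matched lies between $c_1/p$ and $C_1/p$.*

*Proof.* **Part 1.** Assume that $\omega\le\log n$. If $d\le4\log n$, then w.h.p. $\Delta_0=O(\log n)$, and Proposition 4.1 gives the claim.

Otherwise, let $t'$ be the first time at which $t=\sigma$ or $D_t\le4\log n$. By Lemma 6.2, w.h.p. $D_{t'}\ge3\log n\ge L+L^{0.92}+\omega$, and so $t'<t_1$. Proposition 6.4 gives $|t'-d|\le O(\log n)+\sqrt\omega\,p\sqrt n$.

By Lemma 7.1 and Theorem 2, the graph $G_{t'}$ has an edge and has maximum degree $O(\log n)$. Proposition 4.1 now gives $t'<T_{\rm end}\le t'+O(\log n)$ w.h.p.

**Part 2.** Take $\omega\le1/p$, so that $K=K_0$. If $d\le2K$, then $1/p\le n\le2K/p$, and w.h.p. $G$ has at least $e^{-2K}n/2$ isolated vertices. This settles that case.

Otherwise, let $t'$ be the first time at which $t=\sigma$ or $D_t\le2K$. By Lemma 6.2, w.h.p. $t'<\sigma$ and $K\le D_{t'}\le2K$. Take the sets $A,I$ of Lemma 7.2 at time $t'$. The upper bound follows from $|U_{t'}|\le N+|I|\le3K/p$.

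For the lower bound, call $v\in A$ *good* if it satisfies two conditions:

- no vertex within distance $2$ of $v$ in $G[A]$ has a neighbour in $I$;
- $v$ lies on no cycle of length at most $4$ in $\tilde G_{t'}$.

The first condition excludes at most $(1+2D+4D^2)ND^{-10}$ vertices. By Lemma 5.2, the expected number of cycles of length at most $4$ is $O(K^4)$. So w.h.p. the second condition excludes $o(N)$ vertices. Since $|A|\ge N-|I|$, at least $N/2$ vertices are good.

Let $v$ be good. All vertices within distance $2$ of $v$ in $G_{t'}$ lie in $A$ and have degree between $2$ and $4K$. For each neighbour $u$ of $v$, choose a neighbour $w_u\ne v$ of $u$. Since $v$ lies on no short cycle, the edges $uw_u$ are disjoint. With probability at least $(4K)^{-8K}$ they are all matched in the next round, and then $v$ is never matched.

For distinct good vertices, these events are independent unless the vertices are within distance $4$ in $G[A]$. That graph has maximum degree at most $4K$, and $N\ge K/p\to\infty$. By Chebyshev's inequality, w.h.p. at least $(4K)^{-8K}N/4$ of the events occur. ∎

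Theorem 5 does not identify the constant in $\Theta(1/p)$. It also does not determine $T_{\rm end}$ asymptotically when $d=O(\log n)$. We leave these two problems open.

## Appendix A: Concentration Inequalities

We use Doob's inequality in the form $\Pr(\max_{s\le t}|M_s|\ge z)\le\mathbb EM_t^2/z^2$, for a martingale with $M_0=0$. The following statements are also standard.

**Fact A.1 (Chernoff bounds).** *Let $X$ be a sum of independent variables in $[0,1]$, with mean $\mu$. Then $\Pr(X\ge a\mu)\le e^{-\mu h(a)}$ for $a\ge1$, and $\Pr(X\le a\mu)\le e^{-\mu h(a)}$ for $0\le a\le1$. In particular, for $z>0$,*
$$\Pr(|X-\mu|\ge z)\le2\exp\Big(-\frac{z^2}{2\mu+z}\Big).$$

**Fact A.2 (Poisson approximation).** *If $i^2=o(M)$ and $Mq^2=o(1)$, then*
$$\Pr(\mathrm{Bin}(M,q)=i)=(1+o(1))\,e^{-Mq}\frac{(Mq)^i}{i!}.$$

**Lemma A.3 (Variance of a sum over vertices).** *Give the pairs of a finite set independent labels. For each element $v$, let $Y_v$ be a square-integrable function of the labels of the pairs containing $v$. Then $\operatorname{Var}\sum_vY_v\le2\sum_v\operatorname{Var}Y_v$.*

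*Proof.* For $u\ne v$, put $Y_{u,v}=\mathbb E[Y_u\mid\text{label of }uv]-\mathbb EY_u$. Given that label, $Y_u$ and $Y_v$ are independent. Hence
$$\operatorname{Cov}(Y_u,Y_v)=\mathbb E[Y_{u,v}Y_{v,u}]\le\tfrac12\big(\mathbb EY_{u,v}^2+\mathbb EY_{v,u}^2\big).$$
For fixed $u$, the variables $Y_{u,v}$ are projections of $Y_u-\mathbb EY_u$ onto orthogonal subspaces. So $\sum_v\mathbb EY_{u,v}^2\le\operatorname{Var}Y_u$. Summing the covariances over ordered pairs proves the lemma. ∎
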